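\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm}

\newcommand{\bx}{{\bm x}}
\newcommand{\by}{{\bm y}}
\newcommand{\bz}{{\bm z}}
\newcommand{\bu}{{\bm u}}
\newcommand{\be}{{\bm e}}
\newcommand{\bg}{{\bm g}}
\newcommand{\bp}{{\bm p}}
\newcommand{\bw}{{\bm w}}
\newcommand{\prox}{{\rm prox}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{On the Linear Convergence of Approximate Proximal Splitting: A Proof from One Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Consider a convex objective with a smooth part and a non-smooth part. Kadkhodaie, Sanjabi and Luo showed that, under a local error bound, every approximate proximal splitting (APS) method with sufficient decrease converges R-linearly to a minimizer. We prove this theorem directly from the definitions, by deriving one scalar inequality and evaluating it at two points. The proof uses no subdifferential calculus, no non-expansiveness of the proximity operator and no comparison of residuals at different step sizes. It gives an explicit rate from the first iteration, allows unbounded step sizes and holds in any norm.
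\end{abstract}

\section{Introduction}\label{sec:intro}
We study the convex program
\begin{equation}\label{eq:main}
\min_{\bx\in X}\quad F(\bx)=f_1(\bx)+f_2(\bx).
\end{equation}
Here $X\subseteq\mathbb{R}^n$ is closed and convex, $f_1:\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$ is convex and lower semicontinuous, and $f_2$ is convex and differentiable with an $L$-Lipschitz gradient. The optimal value $F^*$ is finite and the solution set $X^*$ is nonempty, as the error bound below presupposes.

\subsection{Motivating Applications}
LASSO and group LASSO have the form \eqref{eq:main}, with $f_2(\bx)=\frac12\|\bm A\bx-\bm b\|^2$ and $f_1$ a weighted sum of norms of blocks of $\bx$. When $\bm A$ has more columns than rows, $f_2$ is not strongly convex. These problems nevertheless satisfy a local error bound \cite{Tseng10,ZJL13}. The main theorem of Kadkhodaie, Sanjabi and Luo \cite[Theorem 4.4]{KSL14} turns such a bound into linear convergence for the APS class, which contains the proximal gradient method and cyclic block coordinate descent (BCD).

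\subsection{Existing Proofs of Linear Convergence for Problem \eqref{eq:main}}
{\it The cost-to-go route:} The proof in \cite{KSL14} extends the analysis of Luo and Tseng \cite{LT93}. It estimates the cost-to-go by the mean value theorem. It then bounds the residual by the step length, using non-expansiveness of the proximity operator and two monotonicity properties of the residual as a function of the step size. Its constants involve an upper bound on the step sizes, although the theorem does not assume one.

{\it The subgradient route:} The shortest earlier argument we know can be assembled from other work, in three steps.
\begin{enumerate}
\item Fermat's rule and the subdifferential sum rule give a subgradient $\bw$ of the constrained objective at the new iterate, with $\|\bw\|$ at most a multiple of the step length. This is the relative error condition of Attouch, Bolte and Svaiter \cite{ABS13}; see also \cite{BNPS17}.
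\item The new iterate is written as the proximal image of a point shifted by $\bw$. Non-expansiveness then bounds its residual by $\|\bw\|$, as shown by Drusvyatskiy and Lewis \cite[Theorem 3.5]{DL18}.
\item The subgradient inequality and the error bound make the objective gap $O(\|\bw\|^2)$; see Drusvyatskiy, Ioffe and Lewis \cite[Proposition 3.8]{DIL21}.
\end{enumerate}
Sufficient decrease then gives a geometric recursion. Related analyses pass through the Kurdyka--{\L}ojasiewicz inequality \cite{BNPS17,LP18}, the proximal Polyak--{\L}ojasiewicz inequality \cite{KNS16}, or a calmness condition applied at the new iterate \cite{WYYZZ18}.

\subsection{Our Contribution}
Both routes rest on the theory of the proximity operator, namely its subdifferential description and its non-expansiveness. We show that the theorem needs neither. It suffices to know that a proximal point minimizes the function that defines it.

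Lemma~\ref{lem:key} bounds the decrease that the linearized objective can still achieve after an APS step. Evaluated at a proximal gradient point, this inequality bounds the residual. Evaluated at a nearest solution, it bounds the objective gap. Thus step 1 above becomes a short scalar computation, and steps 2 and 3 become two substitutions into the same inequality. Non-expansiveness is not reproved in disguise: the argument holds unchanged in norms for which the proximal step is discontinuous (Remark~\ref{rem:norm}).

Several ideas are borrowed. Working at the new iterate comes from the subgradient route, and Lemma~\ref{lem:key} is a scalar form of the relative error condition of \cite{ABS13}. The decrease of the linearized objective, and its lower bound by the squared residual, are familiar from descent estimates \cite{TY09,KNS16}. The distinction between short and long steps parallels the proof of \cite[Proposition 3.8]{DIL21}, and the closing geometric series is as in \cite{LT93,KSL14}. Rates valid from the first iteration appear in \cite{WL14,BNPS17}. Our contribution is the reduction of the proof to one elementary inequality.

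The complete proof consists of Lemma~\ref{lem:key} and Theorem~\ref{thm:main}, and it invokes no result from the references. Sections~\ref{sec:prelim} and \ref{sec:aps} contain only definitions. Section~\ref{sec:bcd} applies the argument to BCD.

\section{Preliminaries}\label{sec:prelim}
\subsection{Proximal Gradient Residual}
For $\alpha>0$, the point $\prox_{\alpha f_1}(\bm v)$ is the minimizer of $\alpha f_1(\bz)+\frac12\|\bz-\bm v\|^2$ over $\bz\in X$. Expanding the square gives
\begin{equation}\label{eq:prox}
\prox_{\alpha f_1}(\bx-\alpha\bg)=\arg\min_{\bz\in X}\Big\{f_1(\bz)+\langle\bg,\bz\rangle+\frac{1}{2\alpha}\|\bz-\bx\|^2\Big\}.
\end{equation}
The \emph{proximal gradient point} and the \emph{residual} at $\bx$ are
\[
\bp(\bx)=\prox_{f_1}(\bx-\nabla f_2(\bx)),\qquad \psi(\bx)=\|\bx-\bp(\bx)\|.
\]

\subsection{Error Bounds}
The set $X^*$ is closed, so the distance $\varphi(\bx)=\min_{\bz\in X^*}\|\bx-\bz\|$ is attained.

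\begin{definition}[Local Error Bound \cite{LT93,KSL14}]\label{def:EB}
Problem \eqref{eq:main} has a local error bound if to each $\nu\ge F^*$ there correspond $\delta,\tau>0$ such that
\begin{equation}\label{eq:EB}
\varphi(\bx)\le\tau\psi(\bx)\quad\text{whenever }\bx\in X,\ F(\bx)\le\nu,\ \psi(\bx)\le\delta.
\end{equation}
\end{definition}

\section{Approximate Proximal Splitting (APS) Method}\label{sec:aps}
\begin{definition}[APS \cite{KSL14}]
A sequence $\bx^0,\bx^1,\ldots$ in $X$ is an APS sequence if, for all $r\ge0$,
\begin{equation}\label{eq:APS}
\bx^{r+1}=\prox_{\alpha^r f_1}\big(\bx^r-\alpha^r(\nabla f_2(\bx^r)+\be^r)\big),\qquad
\|\be^r\|\le\kappa\|\bx^{r+1}-\bx^r\|,
\end{equation}
where $\kappa\ge0$ is fixed, $\alpha^r>0$ and $\liminf_r\alpha^r>0$.
\end{definition}

The conditions on the step sizes give $\underline\alpha:=\inf_r\alpha^r>0$. Since $F$ is finite at every proximal point, we may take $F(\bx^0)<\infty$, discarding $\bx^0$ if necessary. We write
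\[
d_r=\|\bx^{r+1}-\bx^r\|,\qquad \Delta_r=F(\bx^r)-F^*,\qquad \beta=L+\kappa+1/\underline\alpha .
\]

\section{Linear Convergence of APS}\label{sec:conv}
The theorem has the same two hypotheses as in \cite{KSL14}.
\begin{itemize}
\item {\bf Sufficient Decrease:} For some $c_1>0$ and every $r\ge0$,
\begin{equation}\label{eq:SD}
c_1d_r^2\le\Delta_r-\Delta_{r+1}.
\end{equation}
\item {\bf Local Error Bound:} Problem \eqref{eq:main} satisfies Definition~\ref{def:EB}.
\end{itemize}

Let
\[
G(\by,\bz)=f_1(\by)-f_1(\bz)+\langle\nabla f_2(\by),\by-\bz\rangle
\]
be the decrease of the objective from $\by$ to $\bz$ when $f_2$ is linearized at $\by$. It is concave in $\bz$ and vanishes at $\bz=\by$.

\begin{lemma}\label{lem:key}
Every APS sequence satisfies
\begin{equation}\label{eq:key}
G(\bx^{r+1},\bz)\le\beta d_r\|\bz-\bx^{r+1}\|\qquad\text{for all }\bz\in X,\ r\ge0.
\end{equation}
\end{lemma}

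\begin{IEEEproof}
Put $\by=\bx^{r+1}$, let $\bu\in X$ and put $\rho=\|\bu-\by\|$. Comparing $\by$ with $\bu$ in the minimization \eqref{eq:prox} that defines $\by$, and using the triangle inequality, we get
\begin{equation}\label{eq:compare}
f_1(\by)-f_1(\bu)+\langle\nabla f_2(\bx^r)+\be^r,\by-\bu\rangle
\le\frac{\|\bu-\bx^r\|^2-d_r^2}{2\alpha^r}
\le\frac{2d_r\rho+\rho^2}{2\underline\alpha}.
\end{equation}
The vector $\nabla f_2(\bx^r)+\be^r$ is within $(L+\kappa)d_r$ of $\nabla f_2(\by)$, so $G(\by,\bu)\le\beta d_r\rho+\rho^2/(2\underline\alpha)$. For $\bu=\by+t(\bz-\by)$ with $0<t<1$, concavity therefore gives
\[
G(\by,\bz)\le\frac{G(\by,\bu)}{t}\le\beta d_r\|\bz-\by\|+\frac{t\|\bz-\by\|^2}{2\underline\alpha}.
\]
Let $t\downarrow0$.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
If problem \eqref{eq:main} has a local error bound, then every APS sequence satisfying \eqref{eq:SD} converges R-linearly to some $\bx^*\in X^*$. More precisely, take $\delta,\tau$ from \eqref{eq:EB} with $\nu=F(\bx^0)$, and set
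\[
C=\beta^2\max\{2\tau,\,4\Delta_0/\delta^2\},\qquad q=\frac{C}{C+c_1}<1.
\]
Then, for all $r\ge0$,
\begin{equation}\label{eq:rate}
\Delta_{r+1}\le q\Delta_r,\qquad
\|\bx^r-\bx^*\|\le\sqrt{\frac{\Delta_0}{c_1}}\;\frac{q^{r/2}}{1-\sqrt q}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Put $\by=\bx^{r+1}$ and let $\hat\by$ be a point of $X^*$ nearest to $\by$. Evaluating \eqref{eq:key} at $\bp(\by)$ and at $\hat\by$ gives
\begin{align}
\tfrac12\psi(\by)^2&\le G(\by,\bp(\by))\le\beta d_r\,\psi(\by),\label{eq:first}\\
\Delta_{r+1}&\le G(\by,\hat\by)\le\beta d_r\,\varphi(\by).\label{eq:second}
\end{align}
The left inequality in \eqref{eq:first} holds because, by \eqref{eq:prox}, $\bp(\by)$ minimizes $\frac12\|\bz-\by\|^2-G(\by,\bz)$ over $X$, and this function vanishes at $\bz=\by$. The left inequality in \eqref{eq:second} is the convexity of $f_2$.

By \eqref{eq:first}, $\psi(\by)\le2\beta d_r$, and by \eqref{eq:SD}, $F(\by)\le\nu$. If $2\beta d_r\le\delta$, then \eqref{eq:EB} applies at $\by$, and \eqref{eq:second} gives $\Delta_{r+1}\le2\tau\beta^2d_r^2$. Otherwise $\Delta_{r+1}\le\Delta_0\le\Delta_0(2\beta d_r/\delta)^2$. In both cases
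\[
\Delta_{r+1}\le Cd_r^2\le\frac{C}{c_1}(\Delta_r-\Delta_{r+1}),
\]
and hence $\Delta_{r+1}\le q\Delta_r$.

Now \eqref{eq:SD} gives $d_r\le\sqrt{\Delta_r/c_1}\le\sqrt{\Delta_0/c_1}\,q^{r/2}$. Summing this geometric series shows that $\bx^r$ converges to a point $\bx^*\in X$ satisfying \eqref{eq:rate}. Since $F$ is lower semicontinuous and $\Delta_r\to0$, we have $\bx^*\in X^*$.
\end{IEEEproof}

\begin{remark}\label{rem:norm}
Give $\mathbb{R}^n$ any norm, measure gradients and errors in the dual norm, and let $\bx^{r+1}$ and $\bp(\bx)$ be any minimizers of the corresponding problems on the right of \eqref{eq:prox}. The two proofs above remain valid word for word. In this setting the proximal step need not be continuous. For example, the minimizer of $\langle\bg,\bz\rangle+\frac12\|\bz\|_1^2$ over $\mathbb{R}^2$ is $(-g_1,0)$ when $|g_1|>|g_2|$, and $(0,-g_2)$ when $|g_2|>|g_1|$.
\end{remark}

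For completeness, we also recover the step size rule of \cite{KSL14} that guarantees sufficient decrease.

\begin{corollary}
If problem \eqref{eq:main} has a local error bound, then every APS sequence with $\bar\alpha:=\sup_r\alpha^r<2/(L+2\kappa)$ converges R-linearly to a point of $X^*$.
\end{corollary}

\begin{IEEEproof}
In the first inequality of \eqref{eq:compare}, take $\bu=\by+t(\bx^r-\by)$, so that $\|\bu-\bx^r\|=(1-t)d_r$. Using the convexity of $f_1$, dividing by $t$ and letting $t\downarrow0$, we obtain
\[
f_1(\by)-f_1(\bx^r)+\langle\nabla f_2(\bx^r)+\be^r,\by-\bx^r\rangle\le-d_r^2/\alpha^r.
\]
Integrating $\nabla f_2$ along the step gives $f_2(\by)-f_2(\bx^r)\le\langle\nabla f_2(\bx^r),\by-\bx^r\rangle+\frac L2d_r^2$. Adding the two inequalities yields \eqref{eq:SD} with $c_1=1/\bar\alpha-\kappa-L/2>0$, so Theorem~\ref{thm:main} applies.
\end{IEEEproof}

\section{Block Coordinate Descent Method by the Same Inequality}\label{sec:bcd}
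Split $\bx$ into blocks $\bx_1,\ldots,\bx_K$. Suppose that $X=X_1\times\cdots\times X_K$ and $f_1(\bx)=\sum_kh_k(\bx_k)$ with each $h_k$ convex. Suppose also that, for some $\gamma>0$,
\begin{equation}\label{eq:block}
f_2(\bz)-f_2(\bx)-\langle\nabla f_2(\bx),\bz-\bx\rangle\ge\gamma\|\bz-\bx\|^2
\end{equation}
whenever $\bx,\bz\in X$ differ in a single block. A BCD update minimizes $F$ exactly over one block. The order of updates is \emph{essentially cyclic} if, for some $N$, every $N$ consecutive updates visit all the blocks.

In \cite{KSL14}, a cycle of BCD is rewritten as an APS step by constructing an error vector. We can instead check \eqref{eq:key} directly, for any essentially cyclic order.

\begin{proposition}
Under these assumptions and a local error bound, essentially cyclic BCD started at $\bx^0\in X$ with $F(\bx^0)<\infty$ converges R-linearly to a point of $X^*$.
\end{proposition}

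\begin{IEEEproof}
Let $\bx^r$ be the point reached after $rN$ updates, and let $\bx^r=\bu^0,\bu^1,\ldots,\bu^N=\bx^{r+1}=\by$ be the points along the next $N$ updates. In this proof, let $d_r=\sum_{j=1}^N\|\bu^j-\bu^{j-1}\|$.

Suppose that update $j$ acts on block $k$, and let $\bz_k\in X_k$. Moving $\bu^j_k$ a fraction $t$ of the way to $\bz_k$ cannot lower $F$. Using the convexity of $h_k$, dividing by $t$ and letting $t\downarrow0$, we obtain
\begin{equation}\label{eq:blockopt}
h_k(\bu^j_k)-h_k(\bz_k)+\langle\nabla_kf_2(\bu^j),\bu^j_k-\bz_k\rangle\le0.
\end{equation}
With $\bz_k=\bu_k^{j-1}$, this and \eqref{eq:block} give $F(\bu^{j-1})-F(\bu^j)\ge\gamma\|\bu^j-\bu^{j-1}\|^2$. Summing over $j$ and applying the Cauchy--Schwarz inequality proves \eqref{eq:SD} with $c_1=\gamma/N$.

Next, for each $k$, let $j$ be the last of these $N$ updates that acts on block $k$. Then $\bu^j_k=\by_k$ and $\|\by-\bu^j\|\le d_r$, so \eqref{eq:blockopt} gives
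\[
h_k(\by_k)-h_k(\bz_k)+\langle\nabla_kf_2(\by),\by_k-\bz_k\rangle\le Ld_r\|\bz_k-\by_k\|.
\]
Summing over $k$ proves \eqref{eq:key} with $\beta=L\sqrt K$.

Besides the error bound, the proof of Theorem~\ref{thm:main} uses only \eqref{eq:SD}, \eqref{eq:key} and $\|\bx^{r+1}-\bx^r\|\le d_r$. Hence $d_r=O(q^{r/2})$ and $\bx^r$ converges R-linearly to a solution. The intermediate points lie within $d_r$ of $\bx^r$, so the whole sequence does too.
\end{IEEEproof}

\section{Concluding Remarks}
Inequality \eqref{eq:key} is the only place where the form of the APS update enters the proof of the main theorem. Its values at the proximal gradient point and at a nearest solution involve exactly the two quantities that the error bound relates. Any other method that satisfies \eqref{eq:SD} and \eqref{eq:key} therefore converges at the rate \eqref{eq:rate} on problems with a local error bound.

\end{document}
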